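\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bkap}{\boldsymbol{\kappa}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Ib}{\mathcal{I}_{\bbe|\blam}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf Second-order accurate measures of effect size for planning Wald tests in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

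\begin{document}
\maketitle

\begin{abstract}
Planning a Wald test in a generalized linear model (GLM) requires a non-centrality parameter that is seldom known. Cochran, Yuan and Rathouz approximated it by two general measures of effect size, with relative errors linear in the regression coefficients. We show that the error becomes quadratic in the predictor coefficients, with no smallness condition on the adjustors, when the effect is summarized by two moments on a suitable scale. For canonical links the resulting measure is a Pearson-type effect size. In logistic and Poisson regression, its relative error lies between $(d/\sinh d)^2-1\ge-d^2/3$ and $0$ whenever the predictors change the linear predictor by at most $d$. These bounds are sharp and hold for any number of covariates. No function of the earlier inputs can improve on the linear rate in general, our scale is essentially the only one on which two moments do so, and the quadratic rate is optimal. A second scale controls the rejection probability itself, with nearly quadratic error.
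\end{abstract}

\section{Introduction}

Before a study begins, its investigators must decide how many participants to enroll. The planned analysis is often a Wald test in a generalized linear model (GLM). A cohort study might use logistic regression to relate a rare exposure to disease, and a trial with unequal allocation might use Poisson regression to compare admission rates. In both examples the predictor is skewed. Both analyses will probably adjust for variables, such as age or baseline severity, that influence the outcome more than the predictor does. A method for power and sample size (PSS) calculations should remain accurate under these conditions.

The first PSS methods treated logistic regression \citep{whittemore} and Poisson regression \citep{signorini}. Methods for general GLMs followed, for score tests \citep{self88}, likelihood ratio tests \citep{self92}, and Wald tests \citep{shieh,lyles}. They ask for the joint distribution of the covariates and for the regression coefficients. Linear regression is easier, because a partial $R^2$ is enough \citep{gatsonis}.

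\citet{cyr} brought this economy to GLMs with two measures, one on the scale of the linear predictor and one on the scale of the outcome. Let $\delta_\beta$ and $\delta_\kappa$ denote the sizes of the predictor and adjustor coefficients. Their Theorems 1 and 2 show that, as both tend to zero, the two measures recover the non-centrality parameter with relative errors $\bO(\delta_\kappa+\delta_\beta)$ and $\bO(\delta_\beta)$. They traced much of the error to skewness, and concluded that removing it would take higher moments. \citet{ycr} extended the measures to quasi-likelihood models, relying on the same error analysis. We know of no sharper bounds for general measures of this kind.

In this paper, we remove the linear term from the error while still using only two moments. The moments must be taken on the scale whose derivative is the GLM weight. We prove explicit bounds at a fixed alternative (Theorem~\ref{thm:fixed}) and the rate $\bO(\delta_\beta^2)$ for adjustors of any strength (Theorem~\ref{thm:local}). Lower bounds show that a new input is necessary and that our scale and rate cannot be improved (Theorem~\ref{thm:lower}). Finally, since even the exact non-centrality parameter gives power only to within $\bO(\delta_\beta)$, we construct a second scale for the actual power. Its error is $\bO(\delta_\beta^{2-\varepsilon})$ after a leverage correction, which can be dropped in several common designs (Theorem~\ref{thm:power} and Corollary~\ref{cor:power}).

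\section{Measures of effect size on a transformed scale}

\subsection{Motivation and intuition}

Write $Y$ for the outcome, $\bX$ for the $p$ predictors, and $\bZ$ for the adjustors, the first of which is the constant $1$. Put $\bU=(\bZ,\bX)$ and $\bth=(\blam,\bbe)$. Given $\bU$, the outcome follows an exponential family with known dispersion, variance $v$, and mean
\[
\mu=g^{-1}(\eta),\qquad \eta=\bZ^\top\blam+\bX^\top\bbe .
\]
We regard $\mu$, $v$, and the weight $w=(\mu')^2/v>0$ as functions of $\eta$. Primes denote derivatives. The information matrix $\E[w\bU\bU^\top]$ is assumed finite and positive definite.

Let $\eta_z$ minimize $\E[w(\eta)(\eta-\eta_z)^2]$ among linear functions of $\bZ$. The quantity needed for planning is the minimum,
\[
f^2=\E[wD^2],\qquad D=\eta-\eta_z .
\]
The approximations of \citet{cyr} are
\[
f_\phi^2=w\big(g(\E[Y])\big)\,\frac{\phi_{x|z}^2}{4},
\qquad
f_R^2=\frac{R_{x|z}^2}{1-R^2_{x|z}}=\E\left[\frac{(\mu-\mu_z)^2}{v}\right],
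\]
where $\phi_{x|z}=2\sd(D)$ and $\mu_z=g^{-1}(\eta_z)$.

To see where their error comes from, take Poisson regression with a log link, no adjustors, and a binary exposure that doubles the rate. If a fraction $\pi$ of the population is exposed, then
\[
\frac{f^2}{f_\phi^2}=\frac{2}{(1+\pi)^2},
\qquad\text{whereas}\qquad
\frac{f^2}{\var(\mu)/\E[Y]}=2(\log2)^2\approx0.96 .
\]
The first ratio runs from $2$ down to $1/2$ as $\pi$ varies. The second does not depend on $\pi$. Both denominators are built from a variance, but only the variance of $\mu$ responds to skewness as $f^2$ does. We therefore treat the scale as something to be chosen.

\subsection{Definition and interpretation}

A \emph{scale} is a three times continuously differentiable function $h$ of $\eta$ with $h'>0$. Define a reduced linear predictor $\eta_0=\bZ^\top\bkap_0$ and a residual $r$ by
\begin{equation}\label{eq:reduced}
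\E[w_0\,r\,\bZ]=0,\qquad r=\frac{h(\eta)-h(\eta_0)}{h'(\eta_0)},
\end{equation}
where a subscript $0$ on $w$, $\mu$, or $v$ means evaluation at $\eta_0$. The effect size on the scale $h$ is
\[
f_h^2:=\E[w_0\,r^2].
\]
It depends on the predictors only through the mean and variance of $h(\eta)$ given $\bZ$. Unlike $\phi_{x|z}$ and $R^2_{x|z}$, it does not involve the weights of the full model.

Our main choice is the scale $H$ with $H'=w$. For this scale,
\begin{equation}\label{eq:H}
\E\big[\{H(\eta)-H(\eta_0)\}\bZ\big]=0,
\qquad
f_H^2=\E\left[\frac{\{H(\eta)-H(\eta_0)\}^2}{w_0}\right].
\end{equation}
Because $H$ is strictly increasing, there is at most one solution $\eta_0$.

For a canonical link, $H$ is proportional to $\mu$. Then $\mu_0$ is the population maximum likelihood fit of the model that omits $\bX$, and
\begin{equation}\label{eq:pearson}
f_H^2=\E\big[(\mu-\mu_0)^2/v_0\big].
\end{equation}
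The essential difference from $f_R^2$ is that the variance comes from the reduced model. In logistic regression without adjustors, $f_H^2=\var(\mu)/\var(Y)$ is the population version of the $R^2$ of \citet{efron}. When $\bZ$ indexes strata, it is the average of these values within strata.

Expression \eqref{eq:pearson} is a regression form of the chi-square effect size of \citet{cohen}. The same reduced fit appears in \citet{self88} and in a benchmark for score tests in \citet{ycr}. For canonical links, Wald and score tests also have the same local power to order $n^{-1/2}$ \citep{cordeiro,lemonte}, which makes \eqref{eq:pearson} a plausible candidate. Our contributions are the extension to other links, the error bounds, and their optimality.

\section{Power and sample size}

\subsection{A review of Wald tests}

With $A=\E[w\bX\bZ^\top]\E[w\bZ\bZ^\top]^{-1}$, the adjusted information for $\bbe$ is
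\[
\Ib=\E\big[w(\bX-A\bZ)(\bX-A\bZ)^\top\big].
\]
We have $D=\bbe^\top(\bX-A\bZ)$ and $f^2=\bbe^\top\Ib\bbe$. Given $n$ independent observations, let $\hat{\mathcal I}_{\bbe|\blam}$ be the sample version of $\Ib$, with weights evaluated at the maximum likelihood estimate $\hat\bth$. The Wald test rejects $\bbe=0$ when $n\hat\bbe{}^\top\hat{\mathcal I}_{\bbe|\blam}\hat\bbe$ exceeds $x_\alpha$, the $1-\alpha$ quantile of $\chi^2_p$. Its asymptotic power is $q(nf^2)$, where
\[
q(\nu)=\PR\{\chi_p^2(\nu)>x_\alpha\}.
\]
The function $q$ is smooth, with $q'>0$.

\subsection{Proposed power and sample size calculations}

\begin{enumerate}
\item \textbf{Describe the effect}: Choose the GLM and obtain an anticipated value of $f_H^2$. Without adjustors, the mean and variance of $H(\eta)$ are enough.
\item \textbf{Fix the target}: Choose $\alpha$ and a power $q_*\in(\alpha,1)$, and solve $q(\nu_*)=q_*$.
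\item \textbf{Compute the sample size}: Take $n=\lceil\nu_*/f_H^2\rceil$.
\end{enumerate}
These steps aim at the sample size that full knowledge of $f^2$ would give. To correct the $\chi^2$ approximation as well, replace $H$ by the scale $G$ of Section~\ref{sec:actual}.

\subsection{Connection to linear regression}

If $w$ is constant, then $H$ is linear, $\eta_0=\eta_z$, and $f_H^2=f^2$. In linear regression, $f_H^2/(1+f_H^2)$ is therefore the usual partial $R^2$.

\section{Approximation error}

\subsection{The role of relative error}

Following \citet{cyr}, we put $\re_H=(f^2-f_H^2)/f_H^2$ and define $\re_\phi$ and $\re_R$ in the same way. Apart from rounding, a study planned with $f_H^2$ has asymptotic power $q\{\nu_*(1+\re_H)\}$. Its size differs from $\nu_*/f^2$ by $\nu_*\re_H/f^2$. Since $f^2$ has order $\|\bbe\|^2$, a relative error linear in $\|\bbe\|$ amounts to a number of participants of order $\sqrt n$. A quadratic error amounts to a bounded number.

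\subsection{A fixed alternative}

Our first result involves no limits. It uses a condition on $s=w^{-1/2}$ that resembles the self-concordance condition of \citet{bach}.

\begin{assumption}\label{as:s}
On an interval containing $\eta$ and $\eta_0$ almost surely, $s$ is twice continuously differentiable, with $|s'|\le Ls/2$ and $|s''|\le L^2s/4$.
\end{assumption}

Every smooth weight satisfies this condition on compact intervals. Several common GLMs satisfy it on the whole line with $L\le1$ (Supplementary Text~\ref{app:weights}).

\begin{theorem}\label{thm:fixed}
Let $\bbe\ne0$, and suppose that $\eta_0$ solves \eqref{eq:H} with $|\eta-\eta_0|\le d$ almost surely. Under Assumption~\ref{as:s},
\[
\left(\frac{Ld}{\sinh Ld}\right)^2\le\frac{f^2}{f_H^2}\le\exp\left(\frac{L^2d^2}{6}\right),
\]
where the left side is $1$ if $L=0$. If $s$ is convex, the right side can be replaced by $1$. In particular, $|\re_H|\le L^2d^2/3$ whenever $Ld\le2$.
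\end{theorem}

\begin{corollary}\label{cor:sharp}
In logistic regression, and in Poisson regression with a log link, $|\eta-\eta_0|\le d$ implies
\[
-\frac{d^2}{3}\le\left(\frac{d}{\sinh d}\right)^2-1\le\re_H\le0 .
\]
For each model and each $d>0$, neither of the two bounds adjacent to $\re_H$ can be improved.
\end{corollary}

Given $d$, these bounds do not depend on the number of covariates, their distribution, or the adjustor coefficients. For example, $d=0.3$ guarantees an error of at most $3\%$. When $\bZ$ indexes strata, $H(\eta_0)=\E[H(\eta)\mid\bZ]$, so we may take $d$ to be the length of the range of $\bX^\top\bbe$.

\subsection{A sequence of local alternatives}

We now let $\bth$ approach a null value $\bth_*=(\blam_*,0)$, where $\blam_*$ is arbitrary. The covariates may be unbounded.

\begin{assumption}\label{as:envelope}
The weight is twice continuously differentiable. There is an open ball $\mathcal B$ about $\bth_*$ on which the model is defined, such that $\E[\|\bU\|^4\,\overline w^{\,2}/\underline w]<\infty$, where
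\[
\overline w=\sup_{\bth\in\mathcal B}\,(w+|w'|+|w''|)(\bU^\top\bth),
\qquad
\underline w=\inf_{(\bkap,0)\in\mathcal B}w(\bZ^\top\bkap).
\]
\end{assumption}

This holds in any smooth GLM with bounded covariates, provided $\bZ^\top\blam_*$ stays away from the boundary of the domain of $w$. It holds in logistic and log-linear Poisson regression with sub-Gaussian covariates. In logistic regression with bounded $\bZ$, it needs only $\E\|\bX\|^4<\infty$.

\begin{theorem}\label{thm:local}
Under Assumption~\ref{as:envelope}, there is a constant $C$ such that, for all $\bth$ near $\bth_*$ with $\bbe\ne0$, equation \eqref{eq:H} has a solution and
\[
|\re_H|\le C\|\bbe\|^2 .
\]
If the assumption holds at each point of a compact set of values $\blam_*$, then one constant serves for all $\blam$ in that set and all sufficiently small $\bbe$.
\end{theorem}

The sequence studied by \citet{cyr} has $\bbe=\delta_\beta\bbe_*$ and $\blam\to(g(\E[Y]),0)$. Along it, Theorem~\ref{thm:local} gives $\bO(\delta_\beta^2)$ in place of their $\bO(\delta_\kappa+\delta_\beta)$ and $\bO(\delta_\beta)$.

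We next ask whether other choices could do as well. Let $\mathcal D(\delta,\eta_*)$ be the class of designs with $\bZ=1$ and $\eta=\eta_*+\delta X$, where $|X|\le3$ and $\var(X)\ge1/2$. For a positive approximation $\Psi$ to $f^2$, write
\[
\mathcal E(\Psi)=\sup_{\mathcal D(\delta,\eta_*)}|f^2/\Psi-1| .
\]
Theorem~\ref{thm:fixed} gives $\mathcal E(f_H^2)=\bO(\delta^2)$.

\begin{theorem}\label{thm:lower}
Let $\delta\to0$.
\begin{enumerate}
\item[(a)] In Poisson regression with a log link, every function $\Psi$ of $(\E[Y],\phi_{x|z},R^2_{x|z})$ has $\mathcal E(\Psi)\ge3\delta/4-\bO(\delta^2)$.
\item[(b)] Let $w$ be twice continuously differentiable, let $h$ be a scale, and let $\Psi$ be any function of the mean and variance of $h(\eta)$. If $\mathcal E(\Psi)=o(\delta)$ for each $\eta_*$ in an open interval, then $h$ is an affine function of $H$ there. If $\mathcal E(\Psi)=o(\delta^2)$ for each such $\eta_*$, then in addition $s$ is affine there.
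\end{enumerate}
\end{theorem}

Part (a) shows that the earlier rate cannot be improved in general by a sharper proof or by combining the earlier measures. Part (b) singles out $H$. It also shows that the quadratic rate is the best available from two moments unless $s$ is affine, which it is not in logistic or log-linear Poisson regression.

\subsection{Actual power}\label{sec:actual}

The rejection probability generally differs from $q(nf^2)$ by a term of order $n^{-1/2}$. \citet{hayakawa} derived this term, and \citet{cordeiro} and \citet{lemonte} computed it for regression models with fixed covariates. We show that its cubic part can be absorbed into the scale.

Write $\omega=w'/w$ and $c=\mu''/\mu'$. Let $\varsigma=1$ if $p=1$ and $\varsigma=0$ otherwise. Define $G$ by
\[
G'=w^{a}\left(\frac{w^2}{|\mu'|}\right)^{b},
\qquad
a=1+\frac{2q''(\nu_*)}{q'(\nu_*)},
\qquad
b=\frac{4q'''(\nu_*)}{3q'(\nu_*)}+\frac{\varsigma a}{\nu_*}.
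\]
This scale depends on the family, the link, $p$, $\alpha$, and $q_*$, but not on the covariates. For a canonical link, $G'\propto w^{a+b}$. With $p=1$, $\alpha=0.05$, and $q_*=0.8$, we find $a+b\approx0.69$. A Poisson effect is then summarized by two moments of $\mu^{0.69}$.

The remaining part involves the leverages
\[
\ell_z=\bZ^\top\E[w\bZ\bZ^\top]^{-1}\bZ,
\qquad
\ell_x=(\bX-A\bZ)^\top\Ib^{-1}(\bX-A\bZ),
\]
through the single number
\[
\Lambda=\E\big[wD\{(1-\varsigma)\,a\,(2\omega-c)\,\ell_x-c\,\ell_z\}\big].
\]

\begin{assumption}\label{as:cramer}
The covariates are bounded and have a fixed distribution. On an open interval containing the support of $\bZ^\top\blam_*$, the function $\mu$ is infinitely differentiable, has $\mu'\ne0$, and lies in the interior of the mean space. Let $\xi_*$ be the efficient score $(Y-\mu)(\mu'/v)(\bX-A\bZ)$ evaluated at $\bth_*$. Under $\bth_*$,
\[
\limsup_{\|t\|\to\infty}\big|\E[\exp(it^\top\xi_*)]\big|<1 .
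\]
\end{assumption}

The last requirement is Cram\'er's condition, and it allows discrete outcomes. It holds if $\bX$ has a density given $\bZ$. It also holds in a two-arm randomized trial with a logistic or log-linear Poisson model if $\bZ^\top\blam_*$ has a density.

Below, $\hat\bth$ is the root of the likelihood equations in a small fixed ball about $\bth_*$. This is the global maximizer when the log-likelihood is concave. Similarly, $\bkap_0$ is the solution of \eqref{eq:reduced} near $\blam_*$.

\begin{theorem}\label{thm:power}
Fix $\bbe_*\ne0$. As $\delta\to0$, let $\bbe=\delta\bbe_*$, $\blam=\blam_*+\bO(\delta)$, and $nf_G^2=\nu_*+\bO(\delta)$. Under Assumption~\ref{as:cramer}, for every $\varepsilon>0$,
\[
\PR(\text{the Wald test rejects})=q(nf_G^2+\Lambda)+\bO(\delta^{2-\varepsilon}).
\]
In particular, $n=\lceil(\nu_*-\Lambda)/f_G^2\rceil$ gives actual power $q_*+\bO(\delta^{2-\varepsilon})$.
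\end{theorem}

\begin{corollary}\label{cor:power}
In the setting of Theorem~\ref{thm:power}, suppose that either
\begin{enumerate}
\item[(i)] $p=1$ and $\E[\bX\mid\bZ]$ is linear in $\bZ$, or
\item[(ii)] $\bX$ is independent of $\bZ$ and codes $p+1$ equally likely arms.
\end{enumerate}
Then $n=\lceil\nu_*/f_G^2\rceil$ gives actual power $q_*+\bO(\delta^{2-\varepsilon})$.
\end{corollary}

Case (i) allows a single predictor of any skewness, if it is randomized or if $\bZ$ indexes strata. For a canonical link in this case, planning with $f_R^2$ or $f^2$ instead gives actual power
\begin{equation}\label{eq:miss}
q_*+(a+b-\chi)\,\nu_*q'(\nu_*)\frac{\E[w'D^3]}{f^2}+\bO(\delta^{2-\varepsilon}),
\end{equation}
with $\chi=0$ for $f_R^2$ and $\chi=1$ for $f^2$. For a skewed predictor, the middle term is typically of exact order $\delta$. Thus $f_G^2$ predicts actual power to a higher order than $f^2$ itself. All results of this section are proved in Supplementary Text~\ref{app:proofs}.

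\section{Numerical examples}

With a binary exposure and no adjustors, every expectation is a sum of two terms, so no simulation is needed. Table~\ref{tab:binary} reports the relative errors when exposure doubles the odds or the rate. The errors of $f_\phi^2$ and $f_R^2$ change sign with the skewness of the exposure and exceed $20\%$ in every unbalanced design shown. The error of $f_H^2$ stays below $4\%$.

\begin{table}[ht]
\centering
\caption{Relative error (\%) for a binary exposure with prevalence $\pi$.}
\label{tab:binary}
\smallskip
\begin{tabular}{lcrrr}
\toprule
\textbf{Model} & $\pi$ & $\re_\phi$ & $\re_R$ & $\re_H$\\
\midrule
Logistic, risks $1/5$ and $1/3$ & 0.1 & $27.5$ & $22.0$ & $-3.0$\\
 & 0.5 & $-4.9$ & $-9.5$ & $-1.7$\\
 & 0.9 & $-24.4$ & $-27.5$ & $-3.2$\\
\midrule
Poisson, rate ratio $2$ & 0.1 & $65.3$ & $46.4$ & $-3.9$\\
 & 0.5 & $-11.1$ & $-25.5$ & $-3.9$\\
 & 0.9 & $-44.6$ & $-48.6$ & $-3.9$\\
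\bottomrule
\end{tabular}
\end{table}

\section{Case study}

The largest error in the case study of \citet{cyr} occurs in their Model 7, a Poisson regression of the number of mental health treatment types on four levels of education. They report group sizes $1449$, $1877$, $1362$, and $497$, log rate ratios $0$, $-0.072$, $-0.271$, and $-0.238$, and a mean outcome of $1.49$. Treating these as population values gives
\[
f^2=0.01719,\qquad f_\phi^2=0.01815,\qquad f_R^2=0.01850,\qquad f_H^2=0.01727 .
\]
The first three agree with their values up to rounding. The relative errors are $\re_\phi=-5.3\%$, $\re_R=-7.1\%$, and $\re_H=-0.45\%$. For $80\%$ power at $\alpha=0.05$, the calculation with $f^2$ calls for about $634$ participants. The earlier measures fall short of that number by about $33$ and $45$, and $f_H^2$ by about $3$.

\section{Conclusion}

Two moments of the effect determine the Wald non-centrality parameter up to a quadratic relative error, provided they are taken on the scale $H$. This holds for skewed predictors and strong adjustors, and the bounds are sharp in logistic and Poisson regression. Theorems~\ref{thm:fixed} and~\ref{thm:local} use only the weight function, so they also apply to the quasi-likelihood models of \citet{ycr}.

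Some restrictions remain. The investigator must state the effect on the new scale, since by Theorem~\ref{thm:lower}(a) it cannot be recovered from the earlier inputs. Our bounds use two derivatives of the weight, and Assumption~\ref{as:envelope} can restrict the tails of the covariates more than the conditions for $f_\phi^2$ in \citet{cyr}. For an identity link, $f_R^2$ equals $f^2$ and remains the better approximation to it. Finally, Theorem~\ref{thm:power} is asymptotic, assumes bounded covariates and known dispersion, and excludes designs in which the outcome and all covariates are discrete.

\newpage
\begin{center}
{\large\bf Supplementary Text}
\end{center}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Scales for specific GLMs}\label{app:weights}

In each model below, $s$ is convex and Assumption~\ref{as:s} holds on the whole line. The parameter $k$ is a known shape.

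\begin{center}
\begin{tabular}{llllc}
\toprule
\textbf{Distribution} & \textbf{Link} & $s$ & $H$ & $L$\\
\midrule
Bernoulli & Logit & $2\cosh(\eta/2)$ & $\mu$ & 1\\
Poisson & Log & $e^{-\eta/2}$ & $\mu$ & 1\\
Negative binomial & Log & $(e^{-\eta}+1/k)^{1/2}$ & $k\log(1+\mu/k)$ & 1\\
Gamma & Log & $k^{-1/2}$ & $k\eta$ & 0\\
Inverse Gaussian & Log & $k^{-1/2}e^{\eta/2}$ & $-k/\mu$ & 1\\
\bottomrule
\end{tabular}
\end{center}

For the negative binomial model, put $x=e^{-\eta}/s^2\in(0,1)$. Then $s'/s=-x/2$ and $s''/s=x/2-x^2/4\in(0,1/4)$. The other rows are immediate.

\section{Detailed derivations}

Throughout, $D_0=\eta-\eta_0$. On the scale $H$ we write
\[
\Delta=H(\eta)-H(\eta_0)=\tilde wD_0,
\]
where $\tilde w$ is the average of the weight between $\eta_0$ and $\eta$. Thus $\E[\Delta\bZ]=0$ and $f_H^2=\E[\Delta^2/w_0]$.

\medskip
\noindent\textbf{A projection identity.}
Since $\eta_0$ is linear in $\bZ$, the variable $D$ is the residual from the $w$-weighted projection of $D_0$ on $\bZ$. With $\rho=\E[wD_0\bZ]$, this gives
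\begin{equation}\label{eq:proj}
D=D_0-\bZ^\top\E[w\bZ\bZ^\top]^{-1}\rho,
\qquad
f^2=\E[wD_0^2]-\rho^\top\E[w\bZ\bZ^\top]^{-1}\rho .
\end{equation}

\noindent\textbf{A differential equation.}
For fixed $\eta_0$, define
\[
y(x)=s(\eta_0)\,s(\eta_0+x)\int_{\eta_0}^{\eta_0+x}s(u)^{-2}\,du .
\]
On differentiating twice, the terms without the integral cancel. Hence
\begin{equation}\label{eq:ode}
y''(x)=\frac{s''}{s}(\eta_0+x)\,y(x),\qquad y(0)=0,\qquad y'(0)=1,\qquad y(D_0)=\frac{\Delta}{\sqrt{ww_0}} .
\end{equation}

\section{Proof of theorems}\label{app:proofs}

\subsection{Upper bounds}

We first compare the average weight with the harmonic and geometric means of its endpoint values.

\begin{lemma}\label{lem:means}
Under Assumption~\ref{as:s},
\[
\frac{\tilde w}{2}\left(\frac1w+\frac1{w_0}\right)\le\frac{\sinh LD_0}{LD_0},
\qquad
\frac{ww_0}{\tilde w^2}\le\exp\left(\frac{L^2D_0^2}{6}\right).
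\]
If $s$ is convex, then $ww_0\le\tilde w^2$.
\end{lemma}

\begin{proof}
The claims are trivial if $LD_0=0$ and are symmetric in the endpoints, so assume $L>0$ and $D_0>0$. We use Sturm's comparison argument with $y_1(x)=2\sinh(Lx/2)/L$. For $x>0$, both $y$ and $y_1$ are positive, and \eqref{eq:ode} gives
\[
(y'y_1-yy_1')'=(s''/s-L^2/4)\,yy_1\le0 .
\]
So $y/y_1$ is nonincreasing from its limit $1$ at zero, which means
\[
\frac{\tilde w}{\sqrt{ww_0}}\le\frac{\sinh(LD_0/2)}{LD_0/2}.
\]
Since $|(\log w)'|\le L$, we also have
\[
\frac{\sqrt{ww_0}}{2}\left(\frac1w+\frac1{w_0}\right)=\cosh\left(\frac12\log\frac{w}{w_0}\right)\le\cosh(LD_0/2).
\]
The product of these two inequalities is the first claim.

Next, $(\log w)''=-2s''/s+2(s'/s)^2\le L^2$. Jensen's inequality and the error formula for the trapezoid rule give
\[
\log\tilde w\ge\frac1{D_0}\int_{\eta_0}^{\eta}\log w(u)\,du\ge\frac12\log(ww_0)-\frac{L^2D_0^2}{12},
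\]
which is the second claim. A convex $s$ lies below its chord, so in that case
\[
\tilde w\ge\int_0^1\{(1-u)s(\eta_0)+us(\eta)\}^{-2}\,du=\sqrt{ww_0}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
The ratios among $w$, $w_0$, and $\tilde w$ are at most $e^{Ld}$, so all expectations below are finite. By \eqref{eq:proj},
\[
f^2\le\E[wD_0^2]=\E\left[\frac{ww_0}{\tilde w^2}\cdot\frac{\Delta^2}{w_0}\right].
\]
Both upper bounds now follow from Lemma~\ref{lem:means}.

For the lower bound, put $F^2=\E[\Delta^2/w]$, which is positive because $\bbe\ne0$. The difference $D_0-D$ is linear in $\bZ$, and $\E[\Delta\bZ]=0$. The Cauchy--Schwarz inequality therefore gives
\[
\E[\Delta D_0]=\E[\Delta D]\le Ff .
\]
Using $\Delta^2=\tilde w\Delta D_0$, $\Delta D_0\ge0$, and Lemma~\ref{lem:means}, we obtain
\[
Ff_H\le\frac{F^2+f_H^2}{2}
=\E\left[\Delta D_0\,\frac{\tilde w}{2}\left(\frac1w+\frac1{w_0}\right)\right]
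\le\frac{\sinh Ld}{Ld}\,Ff .
\]
Divide by $F$ and square. The last claim follows from $(x/\sinh x)^2\ge e^{-x^2/3}\ge1-x^2/3$, and from $e^{x^2/6}\le1+x^2/3$ for $0\le x\le2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sharp}}]
Both models have $L=1$ and convex $s$, which gives the bounds. The lower bound shows that $\re_H$ approaches $0$ as the effect shrinks, so the upper bound is sharp.

For the Poisson model, take $\bZ=1$, and let $\eta=\eta_0+d$ with probability $1/(1+e^d)$ and $\eta=\eta_0-d$ otherwise. Then $\E[\mu]=\mu_0$, so \eqref{eq:H} holds, and
\[
f_H^2=4\mu_0\sinh^2(d/2),\qquad f^2=\mu_0d^2/\cosh^2(d/2).
\]
Thus $f^2/f_H^2=(d/\sinh d)^2$. For the logistic model, use the same two points with probabilities chosen so that $\E[\mu]=\mu_0$, and let $\eta_0\to-\infty$. Since $\mu/e^\eta$ and $w/e^\eta$ tend to $1$, the ratio tends to its Poisson value.
\end{proof}

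\begin{proof}[\textbf{Proof of Theorem~\ref{thm:local}}]
Since $\overline w\ge\underline w$ and $\|\bU\|\ge1$, Assumption~\ref{as:envelope} gives $\E[\overline w\|\bU\|^j]<\infty$ for $j\le4$. By dominated convergence, the map
\[
(\bkap,\bth)\mapsto\E\big[\{H(\bU^\top\bth)-H(\bZ^\top\bkap)\}\bZ\big]
\]
is continuously differentiable near $(\blam_*,\bth_*)$. It vanishes when $\bth=(\bkap,0)$, and its derivative in $\bkap$ is the invertible matrix $-\E[w(\bZ^\top\bkap)\bZ\bZ^\top]$. The implicit function theorem gives a continuously differentiable solution $\bkap_0(\bth)$ with $\bkap_0(\blam,0)=\blam$. Near $\bth_*$ we therefore have $\|\bkap_0-\blam\|=\bO(\|\bbe\|)$ and $|D_0|\le C\|\bbe\|\|\bU\|$.

Because $\mathcal B$ is convex, $\overline w$ bounds the weight and its first two derivatives between $\eta_0$ and $\eta$. Hence $|\tilde w-(w+w_0)/2|\le\overline wD_0^2/12$, and
\[
|\tilde w^2-ww_0|\le\left|\tilde w^2-\Big(\frac{w+w_0}{2}\Big)^2\right|+\frac{(w-w_0)^2}{4}\le\frac{\overline w^{\,2}D_0^2}{2}.
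\]
It follows that
\[
\big|f_H^2-\E[wD_0^2]\big|\le\E\big[D_0^4\,\overline w^{\,2}/\underline w\big]=\bO(\|\bbe\|^4).
\]
Moreover $|wD_0-\Delta|\le\overline wD_0^2/2$, so $\rho=\E[(wD_0-\Delta)\bZ]=\bO(\|\bbe\|^2)$.

The information matrix is continuous in $\bth$ and positive definite at $\bth_*$. So $\E[w\bZ\bZ^\top]^{-1}$ is bounded near $\bth_*$, and $f^2/\|\bbe\|^2$ is bounded away from zero. By \eqref{eq:proj}, $f^2-f_H^2=\bO(\|\bbe\|^4)$, and the bound follows. The final statement follows by taking a finite cover.
\end{proof}

\subsection{Lower bounds}

The next lemma identifies the leading error on an arbitrary scale.

\begin{lemma}\label{lem:scale}
Fix a scale $h$ and a bounded $\bZ$ with $\E[\bZ\bZ^\top]$ invertible. Suppose that $\eta_0$ solves \eqref{eq:reduced} with $|D_0|\le C\delta$. Suppose also that $\eta$ and $\eta_0$ stay in a compact interval on which $w$ is twice continuously differentiable. Then $D=D_0+\bO(\delta^2)$ uniformly, and
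\[
f_h^2=f^2+\E\big[w\,(h''/h'-\omega)\,D^3\big]+\bO(\delta^4).
\]
\end{lemma}

\begin{proof}
Taylor's theorem gives, uniformly,
\[
r=D_0+\frac{h''}{2h'}D_0^2+\bO(\delta^3),\qquad w_0=w\,\{1-\omega D_0+\bO(\delta^2)\}.
\]
Therefore $f_h^2=\E[wD_0^2]+\E[w\,(h''/h'-\omega)D_0^3]+\bO(\delta^4)$. By \eqref{eq:reduced}, $\rho=\E[(wD_0-w_0r)\bZ]=\bO(\delta^2)$. Both claims now follow from \eqref{eq:proj}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
If two designs give the same value of $\Psi$ and have effect sizes $f_1^2$ and $f_2^2$, then
\begin{equation}\label{eq:two}
\mathcal E(\Psi)\ge|f_1^2-f_2^2|/(f_1^2+f_2^2).
\end{equation}
We build such designs from variables $V$ with mean $0$, variance $1$, and $|V|\le2$. The \emph{skewed law} puts mass $1/5$ at $2$ and $4/5$ at $-1/2$. It has $\E[V^3]=3/2$ and $\E[V^4]=13/4$. For $1\le u\le4$, the \emph{symmetric law} with index $u$ puts mass $1/(2u)$ at each of $\pm\sqrt u$ and the rest at $0$. It has $\E[V^3]=0$ and $\E[V^4]=u$.

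(a) Let $K$ be the cumulant generating function of $V$, and take $\eta=\eta_*+\delta V-K(\delta)$. For small $\delta$ this design lies in $\mathcal D(\delta,\eta_*)$. It has $\E[Y]=e^{\eta_*}$ and $\phi_{x|z}=2\delta$, whatever the law of $V$. Put
\begin{align*}
k_1&=\delta K'(\delta)-K(\delta)=\delta^2/2+\bO(\delta^3),\\
k_2&=K(\delta)+K(-\delta)=\delta^2+(\E[V^4]-3)\delta^4/12+\bO(\delta^6).
\end{align*}
Since $w=v=\mu$, we have $\eta_z=\eta_*+k_1$ and $\E[1/\mu]=e^{k_2-\eta_*}$. Hence
\begin{align*}
e^{-\eta_*}f^2&=\delta^2K''(\delta)=\delta^2\{1+\delta\,\E[V^3]+\bO(\delta^2)\},\\
e^{-\eta_*}f_R^2&=1-2e^{k_1}+e^{2k_1+k_2}=\delta^2+(3/2+\E[V^4]/12)\,\delta^4+\bO(\delta^5),
\end{align*}
uniformly over these laws. For small $\delta$, the value of $f_R^2$ under the skewed law lies between its values under the symmetric laws with $u=3$ and $u=4$. By continuity, some $u\in(3,4)$ matches it exactly. The two designs then share $(\E[Y],\phi_{x|z},R^2_{x|z})$, and \eqref{eq:two} gives the claim.

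(b) Define $\eta$ by $h(\eta)=h(\eta_*)+\delta h'(\eta_*)V$. Then $\eta_0=\eta_*$ and $D_0=\delta V+\bO(\delta^2)$, so the design lies in $\mathcal D(\delta,\eta_*)$ for small $\delta$. Neither $\Psi$ nor $f_h^2=w(\eta_*)\delta^2$ depends on the law of $V$. By Lemma~\ref{lem:scale},
\[
f^2/f_h^2=1+\delta\,(\omega-h''/h')(\eta_*)\,\E[V^3]+\bO(\delta^2).
\]
Apply \eqref{eq:two} to the skewed law and a symmetric law. An error $o(\delta)$ forces $h''/h'=\omega$ at $\eta_*$. If this holds on an interval, then $h'$ is a constant multiple of $w$ there.

We may now take $h=H$. By \eqref{eq:ode}, $y(x)=x+(s''/s)(\eta_*)x^3/6+o(x^3)$ and $wD_0^2=(\Delta^2/w_0)\{D_0/y(D_0)\}^2$. Also $\rho=\E[wD_0-\Delta]=w'(\eta_*)\delta^2/2+o(\delta^2)$. Substituting in \eqref{eq:proj} gives
\[
\frac{f^2}{f_H^2}=1-\delta^2\left\{\frac{s''(\eta_*)}{3s(\eta_*)}\E[V^4]+\frac{\omega(\eta_*)^2}{4}\right\}+o(\delta^2).
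\]
Apply \eqref{eq:two} to the symmetric laws with $u=1$ and $u=4$. An error $o(\delta^2)$ forces $s''(\eta_*)=0$.
\end{proof}

\subsection{Actual power}

The expansions in \citet{lemonte} are stated for fixed covariates and continuous outcomes. We need random covariates and possibly discrete outcomes, so we prove the required version. The overall route is that of \citet{bg}. The treatment of large frequencies follows a splitting argument for $U$-statistics; see \citet{bgz}.

Call a sequence \emph{negligible} if it is $\bO(n^{-k})$ for every $k$. Write $R_n=\tO(a_n)$ if $\PR(\|R_n\|>n^\varepsilon a_n)$ is negligible for every $\varepsilon>0$. For independent copies $V_1,\dots,V_n$ of a centered vector $V$, put $\bar V=n^{-1/2}\sum_iV_i$. If each moment of $V$ is bounded in $n$, then so is each moment of $\bar V$, by Rosenthal's inequality. In that case $\bar V=\tO(1)$.

\begin{lemma}\label{lem:edgeworth}
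Let $V$ be a centered vector of fixed dimension, whose law may depend on $n$, with each moment bounded in $n$. Let $\xi$ and $\zeta$ be $p$-dimensional subvectors with $\E[\xi\xi^\top]=I$. Suppose that for some $c_0>0$, all large $n$, and all $x$, the vector $\xi^0=\xi-n^{-1/2}\zeta$ satisfies
\begin{equation}\label{eq:cf}
\big|\E[\exp(ix^\top\xi^0)]\big|\le\exp\{-c_0\min(\|x\|^2,1)\}.
\end{equation}
Let $T=\bar\xi+n^{-1/2}Q(\bar V)+\tO(n^{-1})$, where $Q$ is a polynomial map of degree at most two with bounded coefficients. Let $N$ be centered Gaussian with the covariance of $V$, and let $N_\xi$ be its subvector corresponding to $\xi$. Define the polynomial $\Pi$ by
\[
\Pi(it)=\tfrac16\E[(it^\top\xi)^3]+e^{\|t\|^2/2}\,\E\big[it^\top Q(N)\exp(it^\top N_\xi)\big].
\]
Then, for every $\varepsilon>0$ and uniformly over balls $B$ of bounded radius,
\[
\PR(T\in B)=\int_B\{1+n^{-1/2}\Pi(-\nabla)\}\varphi(x)\,dx+\bO(n^{-1+\varepsilon}),
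\]
where $\varphi$ is the standard normal density on $\mathbb R^p$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1/6$. Let $\psi$ be the characteristic function of $T^\circ=\bar\xi+n^{-1/2}Q(\bar V)$. The integrand above has Fourier transform $\psi_1(t)=\{1+n^{-1/2}\Pi(it)\}e^{-\|t\|^2/2}$, and $\Pi$ has bounded coefficients.

First, suppose $\|t\|\le n^\gamma$. We have
\[
\psi(t)=\E[e^{it^\top\bar\xi}]+n^{-1/2}\E[it^\top Q(\bar V)e^{it^\top\bar\xi}]+\bO(\|t\|^2/n).
\]
Expanding the logarithm of the first term shows that it equals
\[
e^{-\|t\|^2/2}\{1+n^{-1/2}\E[(it^\top\xi)^3]/6\}+\bO\{(1+\|t\|)^6/n\}.
\]
The third derivatives of $x\mapsto Q(x)\exp(it^\top x_\xi)$ are at most $C(1+\|t\|)^3(1+\|x\|^2)$. Replacing the $V_i$ by Gaussian vectors one at a time, as in Lindeberg's method, therefore changes its expectation by $\bO\{(1+\|t\|)^3n^{-1/2}\}$. Altogether, $|\psi-\psi_1|\le C(1+\|t\|)^6/n$ in this range.

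Second, suppose $n^\gamma\le\|t\|\le n^{1-\gamma}$. Write $T^\circ=\bar\xi^0+n^{-1/2}Q_1(\bar V)$, where $Q_1(x)=Q(x)+x_\zeta$. Let $j=\lceil n^\gamma(1+n/\|t\|^2)\rceil$, which is less than $n$ for large $n$. Put
\[
\bar V_{>j}=n^{-1/2}\sum_{i>j}V_i,\qquad R=n^{-1/2}\{Q_1(\bar V)-Q_1(\bar V_{>j})\}.
\]
For each fixed $k$, the inequalities of Rosenthal and H\"older give
\[
\|t^\top R\|_{L^k}\le C\|t\|\sqrt j/n=\bO(n^{-\gamma/2}).
\]
Consequently,
\[
\psi(t)=\sum_{l<k}\frac1{l!}\E\big[(it^\top R)^le^{it^\top(T^\circ-R)}\big]+\bO(n^{-k\gamma/2}).
\]
Each $(t^\top R)^l$ is a sum of $\bO(n^{2k})$ monomials in the entries of the $V_i$, with coefficients $\bO(n^k)$. Each monomial involves at most $2k$ observations. At least $j-2k$ of the first $j$ observations thus enter only through $\bar\xi^0$, and they factor out of the expectation. Since $j\min(\|t\|^2/n,1)\ge n^\gamma$, condition \eqref{eq:cf} bounds their contribution by $C\exp(-c_0n^\gamma)$. As $k$ is arbitrary, $\psi$ is uniformly negligible in this range.

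Last, add to $T^\circ$ an independent centered normal vector with covariance $\sigma^2I$, where $\sigma=n^{-1+2\gamma}$. This multiplies $\psi$ by $\exp(-\sigma^2\|t\|^2/2)$, whose integral over $\|t\|>n^{1-\gamma}$ is negligible. So is the integral of $|\psi_1|$ over $\|t\|>n^\gamma$. Multiplying $\psi_1$ by the same factor changes it by $\bO(\sigma^2)$ in $L^1$. By Fourier inversion, the density of the smoothed vector is uniformly within $\bO(n^{-1+(6+p)\gamma})$ of the integrand in the lemma.

Outside an event of negligible probability, the smoothed vector is within $n^{-1+3\gamma}$ of $T$. Changing the radius of $B$ by this amount changes the integral by $\bO(n^{-1+3\gamma})$. Taking $\gamma$ small completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:power}}]
The left side of \eqref{eq:reduced} is smooth in $(\bkap_0,\bth)$ and vanishes when $\bth=(\bkap_0,0)$. At such a point its derivative in $\bkap_0$ is $-\E[w\bZ\bZ^\top]$. As in the proof of Theorem~\ref{thm:local}, a local solution exists with $D_0=\bO(\delta)$. Lemma~\ref{lem:scale} gives
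\begin{equation}\label{eq:fG}
f_G^2=f^2+\E\big[w\{(a-1)\omega+b(2\omega-c)\}D^3\big]+\bO(\delta^4).
\end{equation}
Hence $n$ has exact order $\delta^{-2}$, and $\nu:=nf^2=\nu_*+\bO(\delta)$.

\emph{Step 1: Expansion of the statistic.}
The Wald statistic is unchanged if we replace $\bU$ by $(\bU_z,\bU_x)$, where
\[
\bU_z=\E[w\bZ\bZ^\top]^{-1/2}\bZ,\qquad\bU_x=\Ib^{-1/2}(\bX-A\bZ),
\]
and transform $\bth$ accordingly. In these coordinates $\E[w\bU\bU^\top]=I$, $\ell_z=\|\bU_z\|^2$, and $\ell_x=\|\bU_x\|^2$. The coefficient of $\bU_x$ is $m/\sqrt n$, where $\|m\|^2=\nu$. Put $\tau=\bU_x^\top m=\sqrt nD$.

The score of one observation is $e\bU$, with $e=(Y-\mu)w/\mu'$. Differentiating in $\eta$ gives $e'=-w+(\omega-c)e$. In an exponential family, the third cumulant of $Y$ is $v\,dv/d\mu$. These facts yield
\[
\E[e^2\mid\bU]=w,\qquad\E[e^3\mid\bU]=(2c-\omega)w,\qquad\E[e''\mid\bU]=-(2\omega-c)w.
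\]
Let $S$, $B_1$, and $B_2$ be the sums, divided by $\sqrt n$, of the centered variables $e\bU$, $(\omega-c)e\bU\bU^\top$, and $w\bU\bU^\top-I$. Each moment of $Y$ is bounded near $\bth_*$, so all three are $\tO(1)$.

On a small fixed ball about $\bth_*$, the first three derivatives of the score are at most $C(1+|Y|)$. Outside an event of negligible probability, the Hessian of the average log-likelihood is therefore at most $-I/2$ throughout a sufficiently small such ball. The gradient at $\bth$ is $S/\sqrt n$. So the ball contains a unique root, and $\hat\bth-\bth=\tO(n^{-1/2})$.

Let $\E_U$ denote expectation over an independent copy of $\bU$, with $S$ held fixed. Taylor expansion of the likelihood equations and of the sample information $\hat{\mathcal I}$ gives
\begin{align*}
\sqrt n(\hat\bth-\bth)&=S+n^{-1/2}\Big\{(B_1-B_2)S-\tfrac12\E_U[(2\omega-c)w\,\bU(\bU^\top S)^2]\Big\}+\tO(n^{-1}),\\
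\hat{\mathcal I}&=I+n^{-1/2}\big\{B_2+\E_U[\omega w\,\bU\bU^\top(\bU^\top S)]\big\}+\tO(n^{-1}).
\end{align*}
The off-diagonal blocks of $\hat{\mathcal I}$ are $\tO(n^{-1/2})$, so $\hat{\mathcal I}_{\bbe|\blam}=\hat{\mathcal I}_{xx}+\tO(n^{-1})$. Taking its square root, we can write the Wald statistic as $\|m+T\|^2$, where $T=S_x+n^{-1/2}Q+\tO(n^{-1})$ and
\begin{align*}
Q={}&\{(B_1-B_2)S\}_x-\tfrac12\E_U[(2\omega-c)w\,\bU_x(\bU^\top S)^2]\\
&+\tfrac12\big\{(B_2)_{xx}+\E_U[\omega w\,\bU_x\bU_x^\top(\bU^\top S)]\big\}(m+S_x).
\end{align*}

\emph{Step 2: Conditions of Lemma~\ref{lem:edgeworth}.}
Let $\xi=e\bU_x$ and $\xi^0=J^{-1/2}(\xi_*-\E[\xi_*])$. Here $J$ is $\Ib$ at $\bth_*$ in the original coordinates, and the expectation is under $\bth$. Smoothness gives $\|\xi-\xi^0\|\le C\delta(1+|Y|)$. So $\zeta=\sqrt n(\xi-\xi^0)$ is centered with bounded moments. Let $V$ collect $\zeta$ and the summands of $S$, $B_1$, and $B_2$.

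The covariance of $\xi^0$ tends to $I$ and its third moments are bounded, which gives \eqref{eq:cf} in a fixed neighborhood of zero. Under $\bth_*$, Cram\'er's condition keeps the modulus of the characteristic function away from $1$ outside that neighborhood. By Scheff\'e's lemma, the law of $(Y,\bX,\bZ)$ under $\bth$ converges in total variation to its law under $\bth_*$. The same bound, with a smaller margin, therefore holds under $\bth$. This proves \eqref{eq:cf}.

\emph{Step 3: The polynomial $\Pi$.}
Replace $(S,B_1,B_2)$ by a Gaussian vector with the same covariance. Then $S$ is standard normal, $\E[B_2\mid S]=0$, and $\E[B_1\mid S]=\E_U[(\omega-c)w\,\bU\bU^\top(\bU^\top S)]$. Hence
\[
\E[Q\mid S]=\tfrac12\E_U\big[w\bU_x\{-c\,(\bU^\top S)^2+\omega\,(\tau+\bU_x^\top S_x)(\bU^\top S)\}\big].
\]
Averaging over $S_z$ gives
\[
\E[Q\mid S_x]=\tfrac12\E_U\big[w\bU_x\{(\omega-c)(\bU_x^\top S_x)^2+\omega\tau\,\bU_x^\top S_x-c\,\ell_z\}\big].
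\]
For a fixed vector $u$, the expectations of $u^\top S_x$ and $(u^\top S_x)^2$ against $\exp(it^\top S_x+\|t\|^2/2)$ are $it^\top u$ and $\|u\|^2+(it^\top u)^2$. Adding the third moment of $\xi$, we obtain
\[
\Pi(x)=\E\left[w\left\{\frac{2\omega-c}{6}(\bU_x^\top x)^3+\frac{\omega\tau}{2}(\bU_x^\top x)^2+\frac{(\omega-c)\ell_x-c\,\ell_z}{2}\,\bU_x^\top x\right\}\right].
\]

\emph{Step 4: The rejection probability.}
The test accepts when $T$ lies in the ball with center $-m$ and radius $\sqrt{x_\alpha}$. The integrand in Lemma~\ref{lem:edgeworth} has total integral $1$, and $q(\|m\|^2)=\int_{\|x\|^2>x_\alpha}\varphi(x-m)\,dx$. The rejection probability is therefore
\[
\{1+n^{-1/2}\Pi(\nabla_m)\}\,q(\|m\|^2)+\bO(\delta^{2-\varepsilon}),
\]
with the coefficients of $\Pi$ held fixed. The first three derivatives of $q(\|m\|^2)$ in the direction $\bU_x$ are
\[
2\tau q',\qquad2\ell_xq'+4\tau^2q'',\qquad12\tau\ell_xq''+8\tau^3q'''.
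\]
Substituting these and $\tau=\sqrt nD$, the rejection probability becomes
\begin{align*}
q(\nu)&+n\,\E\big[wD^3\{2\omega q''+\tfrac43(2\omega-c)q'''\}\big]\\
&+\E\big[wD\{(2\omega-c)(q'+2q'')\ell_x-c\,q'\ell_z\}\big]+\bO(\delta^{2-\varepsilon}).
\end{align*}
Both corrections are $\bO(\delta)$, so evaluating the derivatives of $q$ at $\nu_*$ instead of $\nu$ costs $\bO(\delta^2)$. When $p=1$, we have $\ell_x=nD^2/\nu$, and the term containing $\ell_x$ joins the cubic term. By \eqref{eq:fG} and the definitions of $a$, $b$, and $\Lambda$, the expression equals
\[
q(\nu)+q'(\nu_*)(nf_G^2-\nu+\Lambda)+\bO(\delta^{2-\varepsilon}).
\]
Since $nf_G^2-\nu+\Lambda=\bO(\delta)$, this is $q(nf_G^2+\Lambda)+\bO(\delta^{2-\varepsilon})$. For the last statement, note that $\Lambda=\bO(\delta)$ and that rounding $n$ changes $nf_G^2$ by $\bO(\delta^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:power} and of \eqref{eq:miss}}]
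In $\Lambda$, evaluate $w$, $\omega$, $c$, $\ell_x$, $\ell_z$, and $A$ at $\bth_*$. Since $D=\bO(\delta)$, this changes $\Lambda$ by $\bO(\delta^2)$. At $\bth_*$, the quantities $w$, $\omega$, $c$, and $\ell_z$ are functions of $\bZ$. In both cases $\E[\bX\mid\bZ]$ is linear in $\bZ$, so it equals $A\bZ$. In case (i) the term with $\ell_x$ is absent. In case (ii), $\ell_x=p/\E[w]$ is constant, by symmetry among the arms. What remains is the expectation of $\bbe^\top(\bX-\E[\bX\mid\bZ])$ times a function of $\bZ$, which is zero. Hence $\Lambda=\bO(\delta^2)$, and the corollary follows.

For a canonical link, $c=\omega$, so \eqref{eq:fG} reads $f_G^2=f^2+(a+b-1)\E[w'D^3]+\bO(\delta^4)$. Also $\mu-\mu_z=\mu'\{D-cD^2/2+\bO(\delta^3)\}$, which gives $f_R^2=f^2-\E[w'D^3]+\bO(\delta^4)$. Substituting $n=\lceil\nu_*/f_R^2\rceil$ or $n=\lceil\nu_*/f^2\rceil$ in Theorem~\ref{thm:power} yields \eqref{eq:miss}.
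\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bach(2010)]{bach}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4, 384--414.

\bibitem[Bhattacharya and Ghosh(1978)]{bg}
Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Annals of Statistics} 6, 434--451.

\bibitem[Bickel et al.(1986)]{bgz}
Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Annals of Statistics} 14, 1463--1484.

\bibitem[Cochran et al.(2025)]{cyr}
Cochran, A. L., Yuan, S. and Rathouz, P. J. (2025). General measures of effect size to calculate power and sample size for Wald tests with generalized linear models. arXiv:2506.22324.

\bibitem[Cohen(1988)]{cohen}
Cohen, J. (1988). \emph{Statistical Power Analysis for the Behavioral Sciences}, 2nd ed. Lawrence Erlbaum.

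\bibitem[Cordeiro et al.(1994)]{cordeiro}
Cordeiro, G. M., Botter, D. A. and Ferrari, S. L. P. (1994). Nonnull asymptotic distributions of three classic criteria in generalised linear models. \emph{Biometrika} 81, 709--721.

\bibitem[Efron(1978)]{efron}
Efron, B. (1978). Regression and ANOVA with zero-one data: measures of residual variation. \emph{Journal of the American Statistical Association} 73, 113--121.

\bibitem[Gatsonis and Sampson(1989)]{gatsonis}
Gatsonis, C. and Sampson, A. R. (1989). Multiple correlation: exact power and sample size calculations. \emph{Psychological Bulletin} 106, 516--524.

\bibitem[Hayakawa(1975)]{hayakawa}
Hayakawa, T. (1975). The likelihood ratio criterion for a composite hypothesis under a local alternative. \emph{Biometrika} 62, 451--460.

\bibitem[Lemonte and Ferrari(2011)]{lemonte}
Lemonte, A. J. and Ferrari, S. L. P. (2011). Local power of the LR, Wald, score and gradient tests in dispersion models. arXiv:1102.4371.

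\bibitem[Lyles et al.(2007)]{lyles}
Lyles, R. H., Lin, H.-M. and Williamson, J. M. (2007). A practical approach to computing power for generalized linear models with nominal, count, or ordinal responses. \emph{Statistics in Medicine} 26, 1632--1648.

\bibitem[Self and Mauritsen(1988)]{self88}
Self, S. G. and Mauritsen, R. H. (1988). Power/sample size calculations for generalized linear models. \emph{Biometrics} 44, 79--86.

\bibitem[Self et al.(1992)]{self92}
Self, S. G., Mauritsen, R. H. and Ohara, J. (1992). Power calculations for likelihood ratio tests in generalized linear models. \emph{Biometrics} 48, 31--39.

\bibitem[Shieh(2005)]{shieh}
Shieh, G. (2005). On power and sample size calculations for Wald tests in generalized linear models. \emph{Journal of Statistical Planning and Inference} 128, 43--59.

\bibitem[Signorini(1991)]{signorini}
Signorini, D. F. (1991). Sample size for Poisson regression. \emph{Biometrika} 78, 446--450.

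\bibitem[Whittemore(1981)]{whittemore}
Whittemore, A. S. (1981). Sample size for logistic regression with small response probability. \emph{Journal of the American Statistical Association} 76, 27--32.

\bibitem[Yuan et al.(2026)]{ycr}
Yuan, S., Cochran, A. and Rathouz, P. (2026). Robust power and sample size calculations in quasi-likelihood models: methods and practice. arXiv:2603.00734.

\end{thebibliography}

\end{document}
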